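# A Counting Proof for the Sparse Fourier Transform of Generalized $q$-ary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GFast algorithm of Tsui, Talreja, and Aghazadeh computes the Fourier transform of a function on $\mathbb{Z}_{q_1}\times\cdots\times\mathbb{Z}_{q_n}$ whose spectrum has a random support of size $S=N^\delta$, where $N=\prod_i q_i$ and $0\le\delta<1$. It uses $O(Sn)$ samples and $O(Sn\log N)$ operations. Its analysis combines density evolution, tree approximation, martingale concentration, and expansion, with separate cases for small and large $\delta$. We replace these steps by one union bound over connected sets. The argument covers all $\delta$ at once and improves the failure probability from $O(1/S)$ to $O(1/N)$. We also show how to certify singletons without further samples, and give a short proof of the noise-robust guarantee.

## 1 Introduction

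Functions of categorical variables arise throughout signal processing, biology, and machine learning. When the $i$-th variable takes $q_i\ge2$ values, the domain is $\mathbb{Z}_{\mathbf q}=\mathbb{Z}_{q_1}\times\cdots\times\mathbb{Z}_{q_n}$, and a *generalized $q$-ary function* $f:\mathbb{Z}_{\mathbf q}\to\mathbb C$ has the expansion
$$
f(\mathbf d)=\sum_{\mathbf k\in\mathbb{Z}_{\mathbf q}}F[\mathbf k]\,\chi_{\mathbf k}(\mathbf d),\qquad \chi_{\mathbf k}(\mathbf d)=\prod_{i=1}^n\omega_{q_i}^{k_id_i},\qquad \omega_q=e^{2\pi\mathrm i/q}.
$$
GFast [1] recovers a sparse $F$ by hashing frequencies into bins according to subsets of their coordinates. It repeatedly finds a bin holding a single coefficient and subtracts that coefficient from every bin containing it. The main theorem of [1] says that this peeling process finishes with high probability. The difficulty is that for large $\delta$ the coordinate subsets must overlap, so the hashes are strongly dependent.

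Our proof uses no independence between hashes. Split the coordinates into a constant number of blocks, and join two frequencies when they share a bin. If peeling stalls, take a connected component of what remains and prune a few leaves from a spanning tree. With suitable hashes, each pruned frequency must be assembled from blocks of the unpruned ones. There are very few such frequencies, and a random support is unlikely to contain several of them.

### 1.1 Contributions

- We prove the noiseless guarantee [1, Theorem 1] by counting. The proof consists of the construction in Section 3.1 and the argument in Appendix A.2.
- The proof in [1] takes noiseless bin types as given, although the test proposed for them can be fooled by coefficients from a finite set. We add a confirmation rule that uses the same samples and works for arbitrary coefficients.
- We derive the noise-robust guarantee [1, Theorem 2] from the noiseless one and a fourth-moment estimate.

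### 1.2 Related Work

Peeling decoders underlie FFAST [2], SparseFHT [3], SPRIGHT [4], $q$-SFT [5], and GFast [1]. Their analyses first remove all but a small fraction of the support, by density evolution or differential equations, and then finish with an expansion or trapping-set argument. The ranges $\delta\le1/3$ and $\delta>1/3$ are treated separately. Other high-dimensional algorithms handle random supports [6] or arbitrary signals [7], at a larger sample cost.

The closest antecedents of our proof are due to Price [8] and Ghazi et al. [9]. From them we take the idea of using enough bins that all components are small. Their hashes are independent, and their components are trees or nearly so. Overlapping projections can produce components with many cycles, which our pruning step accommodates.

Isolating a key by a block that no other key shares is familiar from tabulation hashing [10], and our count of connected sets is standard. For bin detection we use Odlyzko's bound on the number of discrete vectors in a subspace [11] and the classical fourth-moment bound for sets with few repeated differences (see [12]). We reprove both. Houen, Pagh, and Walzer [13] handle false singletons in set sketches by a different method.

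## 2 Problem Setup

Write $\mathcal S=\operatorname{supp}(F)$ and $Q=\max_i q_i$. We use the model of [1].

**Assumption 1.** The support $\mathcal S$ consists of $S=N^\delta$ uniformly random elements of $\mathbb{Z}_{\mathbf q}$, drawn with or without replacement, where $0\le\delta<1$ is fixed.

**Assumption 2** (needed only with noise). The nonzero coefficients lie in $\mathcal X=\{\rho e^{2\pi\mathrm i t/\kappa}:0\le t<\kappa\}$. Each query carries independent $\mathcal{CN}(0,\sigma^2)$ noise. Both $\kappa$ and $\mathrm{SNR}=S\rho^2/\sigma^2$ are positive constants.

When $\delta=0$ there is only one coefficient, and any hash isolates it, so we assume $\delta>0$. Put $\lambda=S/N$ and $m=\lceil 2/(1-\delta)\rceil$. Besides $|\mathcal S|\le S$, we use Assumption 1 only through
$$
\Pr(T\subseteq\mathcal S)\le\lambda^{|T|}\quad\text{for every }T\subseteq\mathbb{Z}_{\mathbf q},\qquad\qquad \lambda^m\le N^{-2}.\tag{1}
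$$

Throughout, $N$ is large, and implied constants may depend on $\delta$ and $Q$. Bounded alphabets are explicit in [1] only in the noisy case, but dependence on $Q$ is unavoidable without noise too. For example, take $\mathbb{Z}_q^3$ with $S=q^{3/2}$ and $q\to\infty$. A coordinate projection with $O(S)$ bins then has at most $q$ bins. Each bin yields at most one coefficient, so $O(1)$ such projections cannot suffice.

## 3 GFast: Noiseless

We recall the three stages of GFast and specify the subsampling matrices whose existence the theorem asserts.

### 3.1 Sampling and Aliasing

A subsampling group $c\in[C]$ is given by a set $I_c$ of $b$ coordinates. Its $n\times b$ matrix $\mathbf M_c$ has columns $\mathbf e_i$, $i\in I_c$. The frequency $\mathbf k$ falls into bin $\mathbf M_c^T\mathbf k$, one of $B_c=\prod_{i\in I_c}q_i$ bins.

Set $L=\lfloor 2m/\delta\rfloor+1$ and $C=\binom{L}{2m}$, and fix a constant $\eta\ge8C$. We partition the coordinates into $L$ *blocks* and choose groups with two properties:

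- **(G1)** Any $2m$ blocks are contained in some $I_c$.
- **(G2)** Every group has the same number $B$ of bins, and $\eta S\le B\le\eta QS$.

To do so, for each $a\in\{2,\dots,Q\}$ distribute the $n_a$ coordinates of alphabet size $a$ among the blocks as evenly as possible. Any $2m$ blocks contain at most $b_a=\min\{n_a,\,2m\lceil n_a/L\rceil\}$ of them. Since $2m/L<\delta$,
$$
\prod_a a^{b_a}\le (Q!)^{2m}N^{2m/L}\le S .
$$
Increase the $b_a$ one unit at a time, keeping $b_a\le n_a$, until this product first reaches $\eta S$. Then extend each union of $2m$ blocks to a set $I_c$ with exactly $b_a$ coordinates of each alphabet size $a$. This gives (G1) and (G2), with $b=\sum_a b_a<n$.

Since $\chi_{\mathbf k}(\mathbf M_c\boldsymbol\ell+\mathbf d)=\chi_{\mathbf M_c^T\mathbf k}(\boldsymbol\ell)\,\chi_{\mathbf k}(\mathbf d)$, the Fourier coefficient of $\boldsymbol\ell\mapsto f(\mathbf M_c\boldsymbol\ell+\mathbf d)$ at $\mathbf j$ is the sum of $F[\mathbf k]\chi_{\mathbf k}(\mathbf d)$ over bin $\mathbf j$. GFast computes these $B$-point transforms for the offsets $\mathbf d=\mathbf 0,\mathbf e_1,\dots,\mathbf e_n$. In the notation of [1], $P=n$ and $\mathbf D_c=\mathbf I_{n\times n}$. Stacking the results gives
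$$
\mathbf U_c[\mathbf j]=\sum_{\mathbf k:\ \mathbf M_c^T\mathbf k=\mathbf j}F[\mathbf k]\,\mathbf s_{\mathbf k},\qquad \mathbf s_{\mathbf k}=(1,\omega_{q_1}^{k_1},\dots,\omega_{q_n}^{k_n}).\tag{2}
$$

### 3.2 Bin Detection and Recovery

A bin is a *zero-ton*, *singleton*, or *multi-ton* according as it holds zero, one, or several unrecovered coefficients. A singleton equals $F[\mathbf k]\mathbf s_{\mathbf k}$, so its entry $U_0$ gives $F[\mathbf k]$ and the ratios $U_r/U_0$ give $\mathbf k$. As in [1], the function $\operatorname{Type}$ returns the type of a bin, together with this pair for a singleton, at cost $O(n)$.

To recognize singletons, [1] proposes the *ratio test*: $|U_r/U_0|=1$ for all $r$. This test is not always exact. Over binary alphabets, two coefficients $\rho$ and $\mathrm i\rho$ in one bin give $|U_r|=\sqrt2\rho$ for every $r$.

We therefore also provide a rule that is safe for all coefficient values. Call a pair $(\mathbf k,a)$ with $a\neq0$ *confirmed* if, for some set $J$ of $m$ blocks,
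$$
\mathbf U_c[\mathbf M_c^T\mathbf k]=a\,\mathbf s_{\mathbf k}\quad\text{for every group $c$ containing $J$.}\tag{3}
$$
Checking this takes $O(n)$ operations and no new samples.

**Proposition 1.**

(a) *If the coefficients have fixed moduli and independent uniform phases, the ratio test is almost surely exact.*

(b) *Under Assumption 1, with probability $1-O(1/N)$ the following holds for all nonzero coefficient values. After any set of true coefficients has been subtracted from the bins, every confirmed pair is an unrecovered coefficient $(\mathbf k,F[\mathbf k])$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Peeling Decoder

GFast sweeps through all $CB$ bins. On meeting a singleton $(\mathbf k,a)$, it records the pair and subtracts $a\mathbf s_{\mathbf k}$ from the bin of $\mathbf k$ in each group. It stops when a sweep finds no singleton.

**Theorem 1.** *Under Assumption 1, take the $C=O(1)$ matrices $\mathbf M_c$ of Section 3.1, with $B_c=O(S)$, $P=n$, and $\mathbf D_c=\mathbf I_{n\times n}$. With probability $1-O(1/N)$, and hence $1-O(1/S)$, GFast recovers $F$ using $O(Sn)$ samples and $O(Sn\log N)$ operations.*

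*The same holds if, in place of calling $\operatorname{Type}$, the decoder reads a candidate pair from each bin with $U_0\ne0$ and peels it only when it is confirmed.*

*Proof.* See Appendix A.2. ∎

## 4 GFast: Noise Robust

NR-GFast draws independent uniform offsets $\mathbf d_1,\dots,\mathbf d_{P_1}$ and samples at $\mathbf d_{p,r}=\mathbf d_p+\mathbf e_r$ for $0\le r\le n$, where $\mathbf e_0=\mathbf 0$. The signatures are now $\mathbf s_{\mathbf k}=(\chi_{\mathbf k}(\mathbf d_{p,r}))_{p,r}$, of length $P=(n+1)P_1$. A bin whose unrecovered frequencies form the set $A$ holds
$$
\mathbf U=\sum_{\mathbf y\in A}F[\mathbf y]\,\mathbf s_{\mathbf y}+\mathbf W,\tag{4}
$$
where $\mathbf W$ has independent $\mathcal{CN}(0,\nu^2)$ entries and $\nu^2=\sigma^2/B$.

Let $\|\cdot\|$ denote the root mean square of the entries. Fix $\gamma\in(0,1)$ and put $\tau=\nu\sqrt{1+\gamma}$. The detector of [1] works as follows.

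1. If $\|\mathbf U\|\le\tau$, report a zero-ton.
2. Otherwise, for each $r\ge1$, round the ratios $U_{p,r}/U_{p,0}$ to the nearest power of $\omega_{q_r}$, and let $\hat k_r$ be the most frequent exponent. Let $\hat a$ be the point of $\mathcal X$ nearest to $\mathbf s_{\hat{\mathbf k}}^H\mathbf U/P$.
3. Report the singleton $(\hat{\mathbf k},\hat a)$ if $\|\mathbf U-\hat a\mathbf s_{\hat{\mathbf k}}\|\le\tau$, and a multi-ton otherwise.

We take $P_1=\lceil K\log N\rceil$, where $K$ and $\eta$ are sufficiently large constants depending on $\delta,Q,\kappa,\gamma$, and $\mathrm{SNR}$. Thus $P_1=O(n)$, as in the proof of [1, Theorem 2], whose statement writes this choice as $P=n^2$.

Call $\mathcal S$ *spread* if, within each bin, every $\mathbf h\ne\mathbf 0$ has fewer than $3m$ representations $\mathbf h=\mathbf x-\mathbf y$ with $\mathbf x,\mathbf y\in\mathcal S$.

**Proposition 2.** *Under Assumptions 1 and 2, $\mathcal S$ is spread with probability $1-O(1/N)$. For any fixed $F$ with spread support and any fixed $A\subseteq\mathcal S$ lying in one bin, the detector errs on (4) with probability $O(N^{-2})$.*

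*Proof.* See Appendix A.4. ∎

**Theorem 2.** *Under Assumptions 1 and 2, take the $C=O(1)$ matrices $\mathbf M_c$ of Section 3.1, with $B_c=O(S)$ and $P=O(n^2)$. With probability $1-O(1/N)$, NR-GFast recovers $F$ using $O(Sn^2)$ samples and $O(Sn^2\log N)$ operations.*

*Proof.* See Appendix A.5. ∎

## 5 Conclusion and Future Work

The guarantee for GFast follows from one fact: a connected part of a random support is unlikely to supply all the blocks of several further support points.

The short proof has a cost in constants. For binary alphabets and $\delta\le1/3$, density evolution permits three groups of about $0.41S$ bins [4], whereas our $C$ and $\eta$ are much larger. It would be interesting to know how closely a counting argument can approach those thresholds.

## A Appendix

### A.1 Simple Example

Take three blocks and one group for each pair of blocks, so that the bins are the axis-parallel lines of a three-dimensional grid. The eight points of $\{x,x'\}\times\{y,y'\}\times\{z,z'\}$ stall the decoder, because every such line through one of them contains another.

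Delete two adjacent points. The other six are connected and still display all six block values. The deleted points are therefore among a bounded number of candidates determined by the rest, and each candidate lies in the support with probability at most $S/N$. The proof below finds this structure in every set that stalls the decoder.

### A.2 Proof of Theorem 1

Join two distinct points of $\mathbb{Z}_{\mathbf q}$ if they share a bin in some group. Connectedness of a subset refers to the induced subgraph. By (G2), every degree is at most $\Delta=CN/B$, and
$$
\lambda\Delta=CS/B\le1/8.
$$
A connected set of $t$ points is traced by a depth-first walk of $2(t-1)$ steps, each of which either moves to a new neighbor or backtracks. There are $N$ starting points, at most $4^{t-1}$ patterns of moves, and at most $\Delta^{t-1}$ choices of new neighbors. Hence
$$
\#\{\text{connected sets of $t$ points}\}\le N(4\Delta)^{t-1}.\tag{5}
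$$

**Lemma 1.** *With probability $1-O(1/N)$, every nonempty connected $T\subseteq\mathcal S$ has a point $\mathbf x$ and a set $J$ of $m$ blocks such that no other point of $T$ agrees with $\mathbf x$ on all of $J$.*

*Proof.* Let $\operatorname{Box}(A)$ be the set of points that agree, on each block, with some point of $A$ (which may depend on the block). It has at most $|A|^L$ elements. By (1) and (5), the probability that some nonempty connected $A\subseteq\mathcal S$ has $m$ points of $\mathcal S\setminus A$ in its box is at most
$$
\sum_{t\ge1}N(4\Delta)^{t-1}\,t^{Lm}\,\lambda^{t+m}\;\le\;S\lambda^m\sum_{t\ge1}t^{Lm}\,2^{1-t}\;=\;O(1/N).
$$
Suppose there is no such $A$, and let $T\subseteq\mathcal S$ be nonempty and connected.

If $|T|\le m$, take any $\mathbf x\in T$. For each other point of $T$, put into $J$ a block on which it differs from $\mathbf x$.

If $|T|>m$, delete $m$ leaves in succession from a spanning tree of $T$. The remaining set $A$ is nonempty and connected, so some deleted point $\mathbf x$ lies outside $\operatorname{Box}(A)$. Thus one block distinguishes $\mathbf x$ from all of $A$. At most $m-1$ further blocks distinguish it from the other deleted points.

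In both cases, pad $J$ to $m$ blocks. ∎

*Proof of Theorem 1.* Assume the conclusion of Lemma 1. Let $R\ne\emptyset$ be the set of unrecovered frequencies, let $T$ be any component of $R$, and take $\mathbf x$ and $J$ from the lemma. By (G1), some group contains $J$. In any such group, another point of $R$ in the bin of $\mathbf x$ would belong to $T$ and agree with $\mathbf x$ on $J$, which is impossible. So $\mathbf x$ is a singleton in every group containing $J$, and stays so until it is peeled. Consequently, each sweep removes a point from every component of $R$, and GFast recovers all of $F$.

The algorithm takes $C(n+1)B=O(Sn)$ samples, and its FFTs cost $O(nB\log B)=O(Sn\log N)$. By (1) and (5), $\mathcal S$ contains a connected set of size $t$ with probability at most $S2^{1-t}$. For $t=\lceil2\log_2N\rceil+1$ this is at most $1/N$. Outside that event every component has fewer than $t$ points, so there are $O(\log N)$ sweeps, each of cost $O(Sn)$. This proves the first assertion.

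For the second, the pair $(\mathbf x,F[\mathbf x])$ found above satisfies (3), and by Proposition 1(b) no false pair is ever peeled. The same argument therefore applies. ∎

### A.3 Proof of Proposition 1

(a) This is the usual genericity argument (cf. [3, Proposition 2]). Each entry of a nonempty bin is a nonzero trigonometric polynomial in the phases. If the bin holds $\mathbf x$ and $\mathbf y$ with $x_r\ne y_r$, then so is $|U_r|^2-|U_0|^2$, since its term $F[\mathbf x]\overline{F[\mathbf y]}$ has coefficient $\omega_{q_r}^{x_r-y_r}-1\ne0$. A nonzero trigonometric polynomial vanishes with probability zero, and there are finitely many possible bin contents.

(b) Let $R\subseteq\mathcal S$ be the unrecovered set, and suppose a false pair $(\mathbf k,a)$ satisfies (3). In every group containing $J$, the bin of $\mathbf k$ must then hold a point of $R$ other than $\mathbf k$.

Choose distinct $\mathbf y_1,\dots,\mathbf y_m\in R\setminus\{\mathbf k\}$ in turn. At step $i$, use (G1) to take a group containing $J$ and, for each $h<i$, a block on which $\mathbf y_h$ differs from $\mathbf k$. In this group the bin of $\mathbf k$ excludes $\mathbf y_1,\dots,\mathbf y_{i-1}$. Let $\mathbf y_i$ be any point of $R\setminus\{\mathbf k\}$ in it.

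Let $A$ be the set of neighbors of $\mathbf k$ in $R\setminus\{\mathbf y_1,\dots,\mathbf y_m\}$. Put $t=|A|$, and let $V$ be the span of the signatures of $A\cup\{\mathbf k\}$. Equation (3) for the $i$-th group places $\mathbf s_{\mathbf y_i}$ in the span of $V$ and $\mathbf s_{\mathbf y_{i+1}},\dots,\mathbf s_{\mathbf y_m}$. By downward induction, every $\mathbf s_{\mathbf y_i}$ lies in $V$.

Vectors in $V$ are determined by their entries in some fixed $\dim V\le t+1$ positions, and each entry of a signature takes at most $Q$ values. Distinct frequencies have distinct signatures, so at most $Q^{t+1}$ frequencies have their signature in $V$. Summing (1) over $\mathbf k$, $A$, and $\mathbf y_1,\dots,\mathbf y_m$ bounds the probability of such a configuration by
$$
N\sum_{t\ge0}\frac{\Delta^t}{t!}\,Q^{(t+1)m}\lambda^{t+m}\;\le\;N\lambda^m\,Q^m e^{Q^m/8}\;=\;O(1/N).\qquad∎
$$

### A.4 Proof of Proposition 2

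We use three standard inequalities:

- (Paley–Zygmund) If $Z\ge0$ and $0<\mathbb EZ^2<\infty$, then $\Pr(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$.
- (Chernoff) A binomial variable with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- (Chernoff) The average of $P_1$ independent exponential variables of mean one exceeds $1+\gamma$ with probability at most $e^{-P_1(\gamma-\ln(1+\gamma))}$.

**The support is spread.** For fixed $\mathbf h\neq\mathbf 0$, a pair $(\mathbf y+\mathbf h,\mathbf y)$ meets at most two other such pairs. Hence $3m$ representations of $\mathbf h$ include $m$ disjoint ones. Choose the bin, then $\mathbf h$, then the $m$ points $\mathbf y$. By (1), the probability that $\mathcal S$ is not spread is at most
$$
CB\cdot\frac NB\cdot\Big(\frac NB\Big)^m\lambda^{2m}=CN\Big(\frac SB\Big)^m\lambda^m\le\frac CN .
$$

**Wrong explanations leave a large residual.** Now fix $F$ with spread support, and fix $A$. Consider the functions
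$$
g=\sum_{\mathbf y\in A}F[\mathbf y]\chi_{\mathbf y}-a\chi_{\mathbf k}=\sum_{\mathbf y}\beta_{\mathbf y}\chi_{\mathbf y},\qquad \mathbf k\in\mathbb{Z}_{\mathbf q},\quad a\in\mathcal X\cup\{0\},
$$
where either $|A|\ge2$, or $|A|=1$ and $a=0$. Some coefficient of modulus $\rho$ survives, so $E=\sum|\beta_{\mathbf y}|^2\ge\rho^2$.

Adding $\mathbf k$ to $A$ creates at most two new representations of each nonzero difference, for a total of at most $3m+1$. At a uniform point of $\mathbb{Z}_{\mathbf q}$, Parseval's identity and Cauchy–Schwarz give $\mathbb E|g|^2=E$ and
$$
\mathbb E|g|^4=\sum_{\mathbf h}\Big|\sum_{\mathbf x-\mathbf y=\mathbf h}\beta_{\mathbf x}\overline{\beta_{\mathbf y}}\Big|^2\le E^2+(3m+1)E^2\le4mE^2 .
$$
Thus $|g|^2\ge\rho^2/2$ with probability at least $1/(16m)$.

For each $r$, the offsets $\mathbf d_{p,r}$, $p\in[P_1]$, are independent and uniform, and the variables $|W_{p,r}|^2/\nu^2$ are independent exponentials of mean one. By the Chernoff bounds, for all $r$ and all the functions $g$ above,
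$$
\frac1{P_1}\sum_p|g(\mathbf d_{p,r})|^2\ge\frac{\rho^2}{64m},\qquad\qquad\frac1{P_1}\sum_p|W_{p,r}|^2\le\tau^2,\tag{6}
$$
except with probability at most
$$
(n+1)\Big((\kappa+1)N\,e^{-P_1/(128m)}+e^{-P_1(\gamma-\ln(1+\gamma))}\Big).
$$
This is $O(N^{-2})$ when $K$ is large.

**The detector is correct whenever (6) holds.** Since $\tau^2\le2\rho^2/(\eta\,\mathrm{SNR})$, we can choose the constant $\eta$ so that
$$
2\tau<\rho\,\min\Big\{\frac1{8\sqrt m},\ \sin\frac{\pi}{2Q},\ \sin\frac\pi{2\kappa}\Big\}.
$$
If $A=\emptyset$, then $\|\mathbf U\|=\|\mathbf W\|\le\tau$, and a zero-ton is reported. For each $g$ above, its vector $\mathbf g$ of values at the offsets satisfies
$$
\|\mathbf g+\mathbf W\|\ge\frac{\rho}{8\sqrt m}-\tau>\tau .
$$
So no nonempty bin is reported as a zero-ton, and no multi-ton is reported as a singleton.

Finally, let $A=\{\mathbf k\}$. By (6), for each $r$ fewer than a quarter of the entries $W_{p,r}$ exceed $2\tau$ in modulus. For more than half of the indices $p$, the noise therefore moves the arguments of both $U_{p,0}$ and $U_{p,r}$ by less than $\pi/(2Q)$. For these $p$ the ratio rounds to $\omega_{q_r}^{k_r}$, so $\hat{\mathbf k}=\mathbf k$.

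By Cauchy–Schwarz, $|\mathbf s_{\mathbf k}^H\mathbf U/P-F[\mathbf k]|\le\|\mathbf W\|\le\tau$. This is less than half the distance between any two points of $\mathcal X$, so $\hat a=F[\mathbf k]$. The residual in step 3 is then $\mathbf W$, and the singleton is accepted. ∎

### A.5 Proof of Theorem 2

By Appendix A.2 and Proposition 2, with probability $1-O(1/N)$ the support is spread and peeling with exact types finishes in $O(\log N)$ sweeps. Fix such an $F$.

The exact run examines $O(S\log N)=O(N)$ bins, counted with repetition. The unrecovered set $A$ at each examination depends only on $F$, and not on the offsets or the noise. By Proposition 2 and a union bound, the detector is correct on all the corresponding vectors (4) with probability $1-O(1/N)$.

On this event NR-GFast follows the exact run, by induction on the examinations: each correct answer subtracts an exact coefficient, or nothing, and leaves the noise unchanged. It therefore recovers $F$.

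The number of samples is $CPB=O(Sn^2)$, and the FFTs cost $O(Sn^2\log N)$. A signature can be computed in $O(n^2)$ operations from $\chi_{\mathbf k}(\mathbf d_{p,r})=\chi_{\mathbf k}(\mathbf d_p)\,\omega_{q_r}^{k_r}$ for $r\ge1$. Each sweep thus costs $O(Sn^2)$, and all sweeps together cost $O(Sn^2\log N)$. ∎
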